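# A short proof of the rates of convergence in the multiple change-points problem for the spectrum

Claude

*Autonomous unpublished manuscript*

We consider the estimation of several change-points in the spectrum of a weakly or strongly dependent process by minimization of the Whittle contrast. Lavielle and Ludeña (2000) showed that the errors of location are bounded in probability, and gave rates for the spectral parameters. A short self-contained proof is obtained here by expanding the contrast in sample autocovariances. One telescoping inequality then replaces the maximal inequalities for quadratic forms. The published rate for the parameters is shown to be false in general when the covariances decay no faster than $u^{-1/2}$. We prove the optimal rate in that case, and a faster one for linear processes.

Keywords: detection of change-points; long-range dependence; rate of convergence; sample autocovariances; Whittle likelihood

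## 1. Introduction

Minimizing a contrast over all segmentations of a sample is a standard way of locating abrupt changes: see Lavielle (1999) and Lavielle and Moulines (2000) for dependent observations. Changes in the spectrum were treated by Lavielle and Ludeña (2000), hereafter LL. Their main result, Theorem 3.4 together with the consistency in Theorem 3.2, says that the Whittle contrast locates each change-point to within $O_P(1)$, and that the parameters converge as fast as if the change-points were known.

The Whittle contrast is not additive, so cutting a segment creates cross terms. LL bound the moments of the quadratic forms and of the cross terms, and extend a Hájek–Rényi inequality to them by the induction of Móricz *et al.* (1982). They then obtain uniformity in the parameter by equicontinuity, and study how the estimated parameter varies with the segmentation. Related schemes serve for other contrasts in He and Severini (2010), Bardet *et al.* (2010) and Bardet and Guenaizi (2018). We know of no other proof for the Whittle contrast in the generality of LL.

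We avoid these steps by working one lag at a time. At a fixed lag, moving an endpoint of a segment only adds or deletes consecutive terms of an ordinary sum, which does not involve the parameter. A single bound for such sums is therefore uniform in the parameter and already accounts for the cross terms. Keeping the estimated parameter fixed while the change-points are moved to their true positions, we find that the error of location $m$ satisfies $m\le O_P(1)\,m^{1-\rho}$ for some $\rho>0$.

The reduction of the Whittle contrast to sample autocovariances goes back to Hannan (1973), in the stationary case. Our telescoping bound is in the spirit of Davenport *et al.* (1963) and Lyons (1988). Forward and backward strong laws were applied to change-points by Ling (2007). Inequality (6) below is a form of a lemma of Lavielle (1999), and freezing the parameter is a familiar device for additive contrasts. Everything we need from these sources is proved below.

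The theorem of LL cannot be proved exactly as printed, for two reasons. First, its proof uses bounds on Fourier coefficients and an invertible Hessian, which do not follow from the listed hypotheses; we state them explicitly. Second, even then, its exponent for the parameters is wrong in general when the covariances decay like $u^{-\alpha}$ with $\alpha\le 1/2$. That the Whittle estimate may converge slowly for nonlinear processes was found by Giraitis and Taqqu (1999). We show that this happens within the hypotheses of LL, and prove the best rate valid under them.

Section 2 contains the bound for sample autocovariances. Section 3 gives the proof of the main theorem, followed by a complement on an unknown number of changes and by the counterexamples.

## 2. Some preliminary results for sample autocovariances

### 2.1. A variance bound

Let $X_1,\dots,X_n$ be real centred variables with finite fourth moments, and put $r(s,t)=EX_sX_t$. Fix $0=\tau_0^*<\dots<\tau_{K^*}^*=1$ and let $t_j^*=[n\tau_j^*]$. All intervals are intervals of integers, and $(p,q]$ is empty if $p\ge q$. The true segments are $T_j^*=(t_{j-1}^*,t_j^*]$, and $j(t)$ is the index of the one containing $t$. We write $\langle u\rangle=1+|u|$. The letter $C$ denotes constants that depend only on the model.

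**Hypothesis A.** There exist $\alpha_0,\dots,\alpha_{K^*}>0$ and covariance functions $\gamma_1,\dots,\gamma_{K^*}$ such that:

- (i) $r(s,t)=\gamma_j(t-s)$ for $s,t\in T_j^*$, and $|\gamma_j(u)|\le C\langle u\rangle^{-\alpha_j}$;
- (ii) $|r(s,t)|\le C\langle t-s\rangle^{-\alpha_0}$ if $j(s)\ne j(t)$;
- (iii) $|\operatorname{cum}(X_s,X_t,X_{s'},X_{t'})|\le C|r(s,t)\,r(s',t')|$ for all $s,t,s',t'$.

Set
$$a=\min(\alpha_0,\dots,\alpha_{K^*},1/4),\qquad \rho=a/4,\qquad \psi_\alpha(m)=\Big(m\sum_{k=1}^m k^{-2\alpha}\Big)^{1/2}.$$
Thus $\psi_\alpha(m)$ has order $m^{1/2}$, $(m\log m)^{1/2}$ or $m^{1-\alpha}$, according as $\alpha>1/2$, $\alpha=1/2$ or $\alpha<1/2$.

**Lemma 2.1.** *Assume Hypothesis A. If $I$ is an interval of length $m$, with $I$ and $I+u$ contained in $(0,n]$, then*
$$\operatorname{var}\sum_{t\in I}X_tX_{t+u}\le C\psi_a(m)^2\le Cm^{2-2a}.$$
*If $I$ and $I+u$ are contained in $T_j^*$, the variance is at most $C\psi_{\alpha_j}(m)^2$.*

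*Proof.* By A(iii),
$$|\operatorname{cov}(X_sX_{s+u},X_tX_{t+u})|\le C|r(s,t)\,r(s+u,t+u)|+|r(s,t+u)\,r(s+u,t)|.$$
Bound each product by the sum of the squares of its factors. For fixed $s$, each square sums over $t\in I$ to at most $C\sum_{k\le m}k^{-2a}$. Inside $T_j^*$ we may replace $a$ by $\alpha_j$. □

### 2.2. Moving one endpoint of a segment

For $I=(p,q]$ with $0\le p,q\le n$, and for $u\ge0$, define
$$D_I(u)=\sum_{p<t\le q-u}X_tX_{t+u}-\sum_{p<t\le q}\gamma_{j(t)}(u),\tag{1}$$
and let $\varepsilon_u=\min(1,n/\langle u\rangle)^a$.

**Lemma 2.2.** *Under Hypothesis A, there exist random variables $M_u\ge0$, with $EM_u\le C\varepsilon_u$, such that*
$$|D_I(u)-D_{I'}(u)|\le M_u\,m^{1-\rho}$$
*whenever $I'$ is obtained from $I$ by moving one endpoint, through a distance $m$, onto one of $t_0^*,\dots,t_{K^*}^*$.*

*Proof.* Fix $u$. Let $Y_t=X_tX_{t+u}-r(t,t+u)$ for $1\le t\le n-u$, and $Y_t=0$ for all other integers $t$. Given an integer $z$, put $S_k=Y_{z+1}+\dots+Y_{z+k}$. Summing the inequalities $S_k^2-S_{k-1}^2\le 2S_kY_{z+k}$ gives
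$$\sup_{m\ge1}\frac{S_m^2}{m^{2-2\rho}}\le 2\sum_{k\ge1}\frac{|S_kY_{z+k}|}{k^{2-2\rho}}.$$
By Lemma 2.1 and the Cauchy–Schwarz inequality, the right-hand side has expectation at most $C\sum_k k^{2\rho-1-a}<\infty$. The same holds for the backward sums $Y_z+\dots+Y_{z-k+1}$. Let $N_u$ be the largest value of $\sup_m|S_m|/m^{1-\rho}$ over the two directions and over the points $z=t_j^*$ and $z=t_j^*-u$, $0\le j\le K^*$. Then $EN_u\le C$, and $N_u=0$ for $u\ge n$.

Now $D_I(u)-ED_I(u)=\sum_{p<t\le q-u}Y_t$. Moving $p$ onto $t_j^*$ adds or deletes a run of consecutive terms contained in $(z,z+m]$ or in $(z-m,z]$, where $z=t_j^*$. Moving $q$ does the same with $z=t_j^*-u$. The sum of such a run is a difference of two partial sums, so its modulus is at most $2N_um^{1-\rho}$.

It remains to compare the means. The move changes at most $2m$ terms of (1), each of mean $O(\langle u\rangle^{-a})$. Also $|ED_I(u)|\le Cu\langle u\rangle^{-a}$ for every $I$. Indeed, the terms of index $t$ cancel in mean unless $t+u$ leaves $I$ or $T^*_{j(t)}$, and this happens for at most $K^*u$ values of $t$. Hence
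$$|ED_I(u)-ED_{I'}(u)|\le C\min(m,u)\langle u\rangle^{-a}\le C\varepsilon_u m^{1-a}.$$
Take $M_u=2N_u+C\varepsilon_u$. □

For a sequence $h=(h(u),u\in\mathbb Z)$ of numbers, vectors or matrices, put
$$Q_I(h)=\sum_u h(u)D_I(|u|),\qquad M(h)=\sum_u|h(u)|M_{|u|}.$$
With $I$, $I'$ and $m$ as in Lemma 2.2,
$$|Q_I(h)-Q_{I'}(h)|\le M(h)\,m^{1-\rho},\qquad |Q_I(h)|\le M(h)\,n^{1-\rho}.\tag{2}$$
The second inequality follows from the first by moving $q$ to $0$. Both hold path by path, so $h$ may depend on the data. Finally, taking expectations shows that
$$M(h)=O_P(1)\ \text{ for fixed summable }h,\qquad \Lambda:=\sum_u M_{|u|}/\langle u\rangle=O_P(\log n).\tag{3}$$

## 3. Whittle estimation in the presence of change-points

### 3.1. The model and the hypotheses

Let $f(\lambda,\theta)$, $\theta\in\Theta\subset\mathbb R^d$, be a family of spectral densities, with
$$\gamma_j(u)=\frac1{2\pi}\int e^{iu\lambda}f(\lambda,\theta_j^*)\,d\lambda .$$
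Integrals are over $(-\pi,\pi]$, and $\nabla$ is differentiation in $\theta$. Write $g=1/f$ and
$$b_\theta(u)=\int e^{iu\lambda}g(\lambda,\theta)\,d\lambda,\qquad w_j(\theta)=\int\big(\log f(\lambda,\theta)+f(\lambda,\theta_j^*)g(\lambda,\theta)\big)\,d\lambda .$$

**Hypothesis B.**

- (i) $\Theta$ is compact, each $\theta_j^*$ is interior, and $\theta_j^*\ne\theta_{j+1}^*$. Distinct parameters give densities that differ on a set of positive measure.
- (ii) $g$, $\nabla g$ and $\nabla^2g$ are continuous in $(\lambda,\theta)$.
- (iii) $|b_\theta(u)|+|\nabla b_\theta(u)|+|\nabla^2b_\theta(u)|\le C/\langle u\rangle$ for all $\theta$. For each $j$ there is an $\eta_j>0$ such that $|b_{\theta_j^*}(u)|+|\nabla b_{\theta_j^*}(u)|\le C\langle u\rangle^{-1-\eta_j}$.
- (iv) $w_j$ is twice continuously differentiable near $\theta_j^*$, and $\nabla^2w_j(\theta_j^*)$ is positive definite.

Let us compare these assumptions with those of LL. Hypothesis A consists of their Hypotheses 3 and 4(v), with the absolute value understood in 3(ii). Conditions B(i) and B(ii) are their 4(i)–(iii), with one derivative fewer.

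Condition B(iii) is the form in which they use 4(iv). They assume Hölder continuity of order $\eta(\theta)$, and infer that $b_\theta(u)=O(u^{-1-\eta(\theta)})$, with a loss of $u^\epsilon$ for the derivatives. Only these bounds enter their proofs, together with the uniform bound of their Hypothesis 2(ii), which is needed whenever their Lemma 2.4 is applied to $b$ or $\nabla b$. Hölder continuity does not in fact imply the bounds, and Example 2 below shows that their theorem is false under Hölder continuity alone. We therefore assume the bounds. In their notation, any $\eta_j<\eta(\theta_j^*)$ is admissible.

Condition B(iv) is tacit in LL, who invert the Hessian in step (d) of the proof of their Theorem 3.4. The rates for the parameters fail without it, as one sees by taking the cube root of $\theta-\theta_j^*$ as a new parameter.

### 3.2. Estimation with a known number of change-points

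#### 3.2.1. The contrast

For an interval $I$, let
$$L_I(\theta)=\int\Big(|I|\log f(\lambda,\theta)+\Big|\sum_{t\in I}X_te^{it\lambda}\Big|^2g(\lambda,\theta)\Big)\,d\lambda .$$
A configuration $\mathbf t$ is a sequence $0=t_0<\dots<t_K=n$, with segments $T_k=(t_{k-1},t_k]$. For $\boldsymbol\theta\in\Theta^K$, set
$$J(\mathbf t,\boldsymbol\theta)=\sum_{k=1}^KL_{T_k}(\theta_k).$$
This is $n$ times the contrast of LL. The estimator $(\hat{\mathbf t},\hat{\boldsymbol\theta})$ is any minimizer of $J$ with $K=K^*$, and its segments are denoted by $\hat T_j$. Let $\tilde\theta_j$ be a minimizer of $L_{T_j^*}$, that is, the Whittle estimate on the true segment.

By Parseval's formula, $w_j(\theta)=\int\log f(\lambda,\theta)\,d\lambda+\sum_ub_\theta(u)\gamma_j(u)$. The formula applies because the series converges absolutely and the Fejér means of $g(\cdot,\theta)$ converge uniformly. Expanding the square in $L_I$ therefore gives
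$$L_I(\theta)=\sum_{t\in I}w_{j(t)}(\theta)+Q_I(b_\theta).\tag{4}$$
Put $v_j=w_j-w_j(\theta_j^*)$. Up to an additive constant,
$$J(\mathbf t,\boldsymbol\theta)=V(\mathbf t,\boldsymbol\theta)+\sum_kQ_{T_k}(b_{\theta_k}),\qquad V(\mathbf t,\boldsymbol\theta)=\sum_k\sum_{t\in T_k}v_{j(t)}(\theta_k).\tag{5}$$

We have $v_j(\theta)=\int(x-1-\log x)\,d\lambda$ with $x=f(\lambda,\theta_j^*)g(\lambda,\theta)$. So $v_j$ is non-negative, vanishes only at $\theta_j^*$, and is lower semicontinuous by Fatou's lemma. By compactness we can fix $c\in(0,1)$ such that $v_j+v_{j+1}\ge c$ on $\Theta$ and, for large $n$, all $|T_j^*|\ge cn$. It follows that
$$V(\mathbf t,\boldsymbol\theta)\ge c^2m\quad\text{if some }T_k\text{ contains }(t_j^*-m,t_j^*+m],\tag{6}$$
since such a $T_k$ contains at least $cm$ points of each of $T_j^*$ and $T_{j+1}^*$.

#### 3.2.2. Consistency

**Theorem 3.1.** *Under Hypotheses A and B(i)–(iii), $(\hat{\mathbf t}/n,\hat{\boldsymbol\theta})\to(\boldsymbol\tau^*,\boldsymbol\theta^*)$ and $\tilde\theta_j\to\theta_j^*$ in probability. Moreover, $v_j(\hat\theta_j)=O_P(n^{-\rho}\log n)$.*

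*Proof.* By (2) and (3), $\sup_{I,\theta}|Q_I(b_\theta)|\le C\Lambda n^{1-\rho}=O_P(n^{1-\rho}\log n)$. Since $V(\mathbf t^*,\boldsymbol\theta^*)=0$, (5) gives $V(\hat{\mathbf t},\hat{\boldsymbol\theta})=O_P(n^{1-\rho}\log n)$.

By (6), each $t_j^*$ is within $o_P(n)$ of some $\hat t_k$. The points $t_0^*,\dots,t^*_{K^*}$ are at least $cn$ apart and are as many as the $\hat t_k$, so $\hat t_j-t_j^*=o_P(n)$. With probability tending to one, $|\hat T_j\cap T_j^*|\ge cn/2$, and then $v_j(\hat\theta_j)\le 2V(\hat{\mathbf t},\hat{\boldsymbol\theta})/(cn)$. Likewise (4) gives $|T_j^*|v_j(\tilde\theta_j)\le C\Lambda n^{1-\rho}$. Finally, $v_j$ is bounded away from zero outside any neighbourhood of $\theta_j^*$. □

**Remark.** Consistency needs only that the remainder in (4) be $o_P(n)$, uniformly in $I$ and $\theta$, and this holds without B(iii). Replace $g$ by a Fejér mean of fixed order which is uniformly within $\epsilon$ of it. The remainder changes by at most $2\pi\epsilon\sum_{t\le n}(X_t^2+EX_t^2)$, and (2) applies to the finitely many lags that are left.

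#### 3.2.3. Rates of convergence

We call the $j$th segment *linear* if it has the law of a stretch of a fixed process $\bar X_t=\sum_k\phi_{t-k}\zeta_k$. Here $\phi\in\ell^2(\mathbb Z)$, and the $\zeta_k$ are independent and identically distributed, with mean $0$, variance $1$ and finite fourth moment. Gaussian segments are linear.

**Theorem 3.2.** *Under Hypotheses A and B, for every $j$:*

- *(i) $\hat t_j-t_j^*=O_P(1)$;*
- *(ii) $\hat\theta_j-\tilde\theta_j=O_P(1/n)$;*
- *(iii) $\hat\theta_j-\theta_j^*=O_P(\psi_{\alpha_j}(n)/n)$;*
- *(iv) if the $j$th segment is linear, $\hat\theta_j-\theta_j^*=O_P(n^{-\min(\alpha_j+\eta_j,\,1/2)})$.*

**Remark.** Part (i) is Theorem 3.4(i) of LL. Their part (ii) asserts the rate $n^{-\min(\alpha_j+\eta(\theta_j^*),1/2)}$ for all processes. When $\alpha_j>1/2$, this is our (iii). When $\alpha_j\le1/2$, Example 1 shows that their assertion is false and that (iii) cannot be improved.

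Part (iv) restores their rate for linear segments when $\alpha_j+\eta(\theta_j^*)>1/2$, which includes the strongly dependent processes of their Definition 1. For the remaining linear segments it gives their rate if $\eta_j=\eta(\theta_j^*)$ is admissible, and otherwise up to the factor $n^\epsilon$ inherited from their bound on $\nabla b$.

*Proof.* Let $m=\max_j|\hat t_j-t_j^*|$, and let $B_j$ be a small closed ball centred at $\theta_j^*$. By Theorem 3.1, we may work on the event where $m<cn/2$ and, for all $j$, $v_j(\hat\theta_j)\le c/4$ and $\hat\theta_j,\tilde\theta_j$ are interior to $B_j$. By the same theorem and B(iv), $|\hat\theta_j-\theta_j^*|^2=O_P(n^{-\rho}\log n)$. The mean value theorem, B(iii) and (3) then yield
$$M(b_{\hat\theta_j})+M(\nabla b_{\hat\theta_j})\le M(b_{\theta_j^*})+M(\nabla b_{\theta_j^*})+C\Lambda|\hat\theta_j-\theta_j^*|=O_P(1).\tag{7}$$

(i) We compare $\hat{\mathbf t}$ with $\mathbf t^*$ at the same parameter $\hat{\boldsymbol\theta}$. Only the instants $t\in T_j^*\cap\hat T_k$ with $k\ne j$ contribute to $V(\hat{\mathbf t},\hat{\boldsymbol\theta})-V(\mathbf t^*,\hat{\boldsymbol\theta})$. There are at least $m$ of them. Each has $|k-j|=1$, and so contributes
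$$v_j(\hat\theta_k)-v_j(\hat\theta_j)\ge c-v_k(\hat\theta_k)-v_j(\hat\theta_j)\ge c/2 .$$
Two moves of length at most $m$ turn $\hat T_j$ into $T_j^*$. Hence, by (5) and (2),
$$0\ge J(\hat{\mathbf t},\hat{\boldsymbol\theta})-J(\mathbf t^*,\hat{\boldsymbol\theta})\ge\frac c2\,m-2m^{1-\rho}\sum_jM(b_{\hat\theta_j}).$$
By (7), $m^\rho=O_P(1)$.

(ii) Write $T=T_j^*$. By B(iii), the series $Q_I(b_\theta)$ and $w_i(\theta)-w_j(\theta)=\sum_ub_\theta(u)(\gamma_i-\gamma_j)(u)$ can be differentiated twice term by term. In particular, every $w_i$ is twice continuously differentiable on $B_j$. By (4) and (2),
$$\nabla^2L_T(\theta)=|T|\,\nabla^2w_j(\theta)+O(\Lambda n^{1-\rho})\quad\text{uniformly on }B_j .$$
With probability tending to one, the smallest eigenvalue of this matrix exceeds $n/C$ throughout $B_j$. As $\nabla L_T(\tilde\theta_j)=0$, we obtain
$$n|\theta-\tilde\theta_j|\le C|\nabla L_T(\theta)|,\qquad\theta\in B_j.\tag{8}$$
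Take $\theta=\hat\theta_j$. Since $\nabla L_{\hat T_j}(\hat\theta_j)=0$, (4), (2), (7) and part (i) give
$$|\nabla L_T(\hat\theta_j)|=|\nabla L_T(\hat\theta_j)-\nabla L_{\hat T_j}(\hat\theta_j)|\le Cm+2M(\nabla b_{\hat\theta_j})\,m^{1-\rho}=O_P(1).$$

(iii) Take $\theta=\theta_j^*$ in (8), and note that $\nabla w_j(\theta_j^*)=0$. In view of (ii), it remains to bound $Q_T(h)$, where $h$ is a coordinate of $\nabla b_{\theta_j^*}$. We have $ED_T(u)=-\min(u,|T|)\gamma_j(u)$, and
$$l\,|\gamma_j(u)|\le Cl^{1-\alpha_j}\le C\psi_{\alpha_j}(l)\qquad\text{for }1\le l\le|u|.\tag{9}$$
With Lemma 2.1, this gives $E|D_T(u)|\le C\psi_{\alpha_j}(n)$ for all $u$. Since $h$ is summable, $E|Q_T(h)|\le C\psi_{\alpha_j}(n)$.

(iv) We need a better bound on $Q_T(h)$. Decreasing $\alpha_j$ and $\eta_j$ if necessary, we may suppose that $\alpha_j+\eta_j\le1/2$. Let $W_t=\sum_uh(u)\bar X_{t+u}$. In law,
$$Q_T(h)=\sum_{t\in T}(\bar X_tW_t-E\bar X_tW_t)-\sum_uh(u)\sum_{t\in T,\ t+u\notin T}\bar X_t\bar X_{t+u}.\tag{10}$$

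Consider two finite vectors $\Phi\zeta$ and $\Psi\zeta$, with covariance matrices $\Gamma=\Phi\Phi^{\mathsf T}$ and $\Gamma'=\Psi\Psi^{\mathsf T}$. The variables $\zeta_k^2-1$ and $\zeta_k\zeta_l$, $k<l$, are orthogonal. Hence the scalar product of the two vectors satisfies
$$\operatorname{var}(\Phi\zeta\cdot\Psi\zeta)\le C\sum_{k,l}(\Phi^{\mathsf T}\Psi)_{kl}^2=C\operatorname{tr}(\Gamma\Gamma').\tag{11}$$

The spectral density of $W$ is $4\pi^2(\partial g)^2/g$ at $\theta_j^*$, where $\partial$ is the partial derivative defining $h$. It is bounded, by the following argument of Glaeser (1963). Since $g\ge0$ on $B_j$, Taylor's formula gives $0\le g+s\,\partial g+Cs^2$ for $|s|$ at most the radius of $B_j$. For $C$ large enough we may take $s=-\partial g/(2C)$, which gives $(\partial g)^2\le4Cg$. The covariance matrices of $W$ thus have bounded operator norm. By (11), the first sum in (10) has variance at most $Cn\gamma_j(0)$.

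The inner sum in the last term of (10) runs over an interval of length $l=\min(|u|,|T|)$. By (11) and (9), its $L^2$ norm is at most $C\psi_{\alpha_j}(l)\le Cl^{1-\alpha_j}$. Therefore
$$E|Q_T(h)|\le Cn^{1/2}+C\sum_u\langle u\rangle^{-1-\eta_j}\min(|u|,n)^{1-\alpha_j}\le Cn^{1-\alpha_j-\eta_j}.\qquad\square$$

**Remark.** If $\sum_u\sup_\theta|b_\theta(u)|<\infty$, then $M(b_{\hat\theta_j})=O_P(1)$ follows at once from (3). In that case part (i) requires neither B(iv) nor any derivative in $\theta$.

### 3.3. An unknown number of change-points

The following complement is not needed for the main theorem. Given a fixed $\bar K\ge K^*$, let $\hat K$ be the number of segments of a minimizer of $J(\mathbf t,\boldsymbol\theta)+n\beta_nK$ over $K\le\bar K$.

**Proposition 3.3.** *Assume Hypotheses A and B, and let $\alpha=\min(\alpha_1,\dots,\alpha_{K^*},1/2)$. If $\beta_n\to0$ and $n^\kappa\beta_n\to\infty$ for some $\kappa\in(0,\alpha)$, then $P(\hat K=K^*)\to1$. Theorems 3.1 and 3.2 then hold for the penalized estimator.*

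**Remark.** Theorem 3.6 of LL, once the sign of its exponent is corrected, allows smaller penalties. The difference is a factor $n^\epsilon$ when $\alpha=1/2$, and is larger otherwise. We do not claim that range.

*Proof.* Fix $\alpha'\in(\kappa,\alpha)$, and first let $I$ range over the subintervals of $T_j^*$. We use the Rademacher–Menshov decomposition: any subinterval of $(t_{j-1}^*,t_j^*-u]$ is a disjoint union of at most two dyadic blocks of each length. Bounding the largest block sum of each length by the square root of the sum of their squares, we get from Lemma 2.1
$$E\max_I|D_I(u)-ED_I(u)|\le C\sum_{2^i\le n}(n2^{-i})^{1/2}\,2^{i(1-\alpha')}\le Cn^{1-\alpha'}.$$
The left-hand side vanishes for $u\ge n$, and $|ED_I(u)|\le C\min(u,n)\langle u\rangle^{-\alpha'}$. Summing against $C/\langle u\rangle$ gives $\sup_{I,\theta}|Q_I(b_\theta)|=O_P(n^{1-\alpha'}\log n)=o_P(n\beta_n)$.

Now take a segment $T_k$ of any configuration. As long as a true change-point lies strictly between its endpoints, move the nearer endpoint onto that point. After at most $K^*$ moves, the interval lies in one true segment. By (6), each move has length at most $V/c^2$, where $V=V(\mathbf t,\boldsymbol\theta)$. By (2), the moves for all $k$ change $\sum_kQ_{T_k}(b_{\theta_k})$ by at most $C\Lambda V^{1-\rho}\le V/2+C\Lambda^{1/\rho}$. Hence, uniformly in $K\le\bar K$, $\mathbf t$ and $\boldsymbol\theta$,
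$$J(\mathbf t,\boldsymbol\theta)-J(\mathbf t^*,\boldsymbol\theta^*)\ge V/2-o_P(n\beta_n).$$
This excludes $K>K^*$, for which the additional penalty is at least $n\beta_n$. If $K<K^*$, some $t_j^*$ is at distance at least $cn/2$ from every $t_k$. Then $V\ge c^3n/2$ by (6), while the saving in penalty is $o(n)$. □

### 3.4. Two examples

In both examples $f(\lambda,\theta)=\theta f_0(\lambda)$, $\Theta=[1/2,3]$ and $\theta_1^*=1$. Let $\gamma$ be the covariance function of $f_0$, let $b(u)=\int e^{iu\lambda}/f_0(\lambda)\,d\lambda$, and put $N=|T_1^*|$. Then $\tilde\theta_1$ is the point of $\Theta$ nearest to
$$R=\frac1{2\pi N}\sum_{s,t\in T_1^*}b(t-s)X_sX_t .$$

**Example 1: the rate in Theorem 3.2(iii) is optimal for $\alpha_j\le1/2$.** Let $0<\alpha\le1/2$ and $f_0(\lambda)=|1-e^{i\lambda}|^{\alpha-1}\ge1/2$. This is the ARIMA$(0,d,0)$ density with $d=(1-\alpha)/2$. Its covariance $\gamma(u)$ is positive and of exact order $\langle u\rangle^{-\alpha}$, and $b(u)=O(\langle u\rangle^{\alpha-2})$. Thus $\eta=1-\alpha$, and LL assert the rate $n^{-1/2}$.

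Take three independent centred stationary Gaussian sequences: $U$ with spectral density $f_0-1/2$, $Z$ with covariance $\gamma/(2\gamma(0))$, and a white noise $\xi$ of variance $1$. On the first half of the sample, set
$$X_t=U_t+Z_t\xi_t .$$
On the second half, use an independent Gaussian sequence with $\theta_2^*=2$.

The product $Z\xi$ is a white noise of variance $1/2$, so the first segment has spectral density $f_0$. Its fourth cumulants vanish unless the indices are, in some order, $s,s,t,t$. They then equal $\operatorname{cov}(Z_s^2,Z_t^2)$ if $s\ne t$, and $3\operatorname{var}Z_t^2$ if $s=t$. Both are at most $C\gamma(t-s)^2\le C\gamma(0)^2$. Hence Hypotheses A and B hold, and so do Hypotheses 3 and 4 of LL.

Since $E(R\mid Z)$ equals a constant plus $b(0)(2\pi N)^{-1}\sum_tZ_t^2$, with $b(0)>0$,
$$E(R-1)^2\ge\operatorname{var}E(R\mid Z)\ge\frac1{CN^2}\sum_{s,t\in T_1^*}\gamma(t-s)^2\ge\frac{\psi_\alpha(n)^2}{Cn^2}.$$
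Every polynomial $H$ of degree at most $4$ in jointly Gaussian variables satisfies $EH^4\le9^4(EH^2)^2$ (hypercontractivity; see Janson 1997, Chapter 5). The Paley–Zygmund inequality then gives $P(H^2\ge EH^2/2)\ge9^{-4}/4$. Taking $H=R-1$, we see that $|\tilde\theta_1-1|\ge\psi_\alpha(n)/(Cn)$ with probability bounded away from zero. By Theorem 3.2(ii), the same is true of $\hat\theta_1$. In particular, $\sqrt n(\hat\theta_1-\theta_1^*)$ is not tight.

The discrepancy comes from Lemma 2.1 of LL. Applied to weights supported at lag $0$, it would give $\operatorname{var}\sum_{t\le n}Z_t^2=O(n)$.

**Example 2: Hölder continuity cannot replace B(iii).** Choose signs such that $\sum_{u\ge1}\pm u^{-3/5}\cos u\lambda$ is the Fourier series of a Hölder continuous function. Independent random signs have this property almost surely, by Khintchine's inequality and Kolmogorov's continuity criterion. Add a constant to obtain $f_0\ge1$, and let $X$ be Gaussian with $K^*=1$. Hypotheses 3 and 4 of LL hold as worded, with $\alpha=3/5$, and the asserted rate is again $n^{-1/2}$.

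As $f_0$ and $1/f_0$ are bounded, $\operatorname{var}R=O(1/n)$. Let $F_n$ be the Fejér kernel, normalized to have integral $1$. Symmetrization in $\lambda$ and $\mu$, followed by Parseval's formula, gives
$$ER-1=\frac1{4\pi}\iint F_n(\lambda-\mu)\frac{(f_0(\lambda)-f_0(\mu))^2}{f_0(\lambda)f_0(\mu)}\,d\lambda\,d\mu\ge\frac1C\sum_u\min\Big(\frac{|u|}n,1\Big)\gamma(u)^2\ge\frac{n^{-1/5}}C .$$
So $\sqrt n(\hat\theta_1-\theta_1^*)\to\infty$ in probability.
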